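# High-accuracy Model Selection for Matrix-valued Kernels Is as Hard as Counting Five-Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

With $N$ samples, $N$ outputs and one fixed separable matrix-valued kernel, the regularized least squares fit, its degrees of freedom and its Gaussian process evidence all cost $O(N^3)$ operations. We study three extensions: adding a second separable kernel, deleting one rectangular block of labels, and learning the output matrix. In each, counting the 5-cliques of a graph on $N^{1-o(1)}$ vertices reduces to $O(\log N)$ evaluations of the degrees of freedom to additive error $N^{-c}$, for an absolute constant $c$. In the first two, the same holds for the log evidence. The hard instances have condition number at most four and can be fitted in $\tilde O(N^3)$ time. Under the combinatorial 5-clique hypothesis, the $\tilde O(N^5)$ cost of classical model selection on such instances is optimal among combinatorial algorithms, up to $N^{o(1)}$ factors. Under the 5-clique hypothesis for unrestricted algorithms, the exponent is at least $4$. For the two fixed-kernel models it is at most $4.2$. The same lower bounds hold for overlaps of periodic matrix product states.

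## 1 Introduction

Regression with $l$ samples and $n$ outputs in a vector-valued Reproducing Kernel Hilbert Space involves a Gram matrix of order $ln$. Sindhwani, Minh and Lozano [1] identify two obstacles to using such models: solving systems of this order, and selecting the kernel. They work with separable kernels, whose Gram matrices are Kronecker products $K\otimes L$. They learn both factors from data, and replace eigendecompositions by conjugate gradients, which converge quickly on well-conditioned problems.

This makes fitting cheap. A user must still choose a regularization level or compare two models. The usual analytic criteria for this are built from the degrees of freedom of the fit or from a log-determinant. When $l=n=N$, one fixed separable kernel gives both in $O(N^3)$ operations. Beyond that case, the available general methods are of two kinds:

- Accurate methods cost $O(N^6)$ by dense factorization, or $\tilde O(N^5)$ by running an iterative solver once per label.
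- Randomized trace estimators use fewer solves, but their cost grows polynomially with the inverse error.

The input has only $O(N^2)$ entries, so one might hope for a formula or algorithm that restores cubic cost. We show that this would break the known bounds for finding cliques. Our contributions are as follows:

- We prove that computing the degrees of freedom of the estimator of [1] to inverse polynomial error is as hard as counting 5-cliques. A dictionary with one input kernel suffices, and its Gram matrix can be diagonal with entries $1$ and $4$.
- We prove the same for the degrees of freedom and the evidence of two fixed-kernel models: a sum of two separable kernels, and one separable kernel with a missing block of labels.
- We give upper bounds on well-conditioned instances, with a nondegeneracy condition when the output matrix is learned. Under the combinatorial 5-clique hypothesis, they place the combinatorial exponent of model selection at exactly $5$, while fitting has exponent at most $3$.
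- We show unconditionally that the fixed-kernel tasks have the same exponent as the overlap of two periodic matrix product states of logarithmic length.

All lower bounds concern the worst case and additive error $N^{-c}$. The constant $c$ is large, and we have not optimized it.

## 2 Vector-valued RLS & the Cost of Model Selection

Throughout, $l,n\le N$, and inputs are rationals with $O(\log N)$ bits. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The product $A\otimes B$ acts on matrices by $X\mapsto AXB^T$. The notation $\tilde O$ hides powers of $\log N$, and $\omega(a,b,c)$ is the exponent of multiplying an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix.

**Fixed kernels.** Let $y$ be the vector of observed labels and $\mathbf K$ its Gram matrix, with the regularization constant absorbed. Put $V=I+\mathbf K$. Regularized least squares (RLS) has fitted values and degrees of freedom

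$$\hat y=(I-V^{-1})y,\qquad \mathrm{df}=\operatorname{tr}(I-V^{-1}).$$

The log evidence is $-\tfrac12(y^TV^{-1}y+\log\det V)$ plus a constant. If $\mathbf K=K\otimes L$, then $\mathrm{df}$ and $\log\det V$ are explicit in the eigenvalues of $K$ and $L$. We consider two departures from this case.

- **Model I (two kernels):** $\mathbf K=K_0\otimes L_0+K_1\otimes L_1$.
- **Model II (missing block):** $\mathbf K$ is the principal submatrix of $K\otimes L$ left after deleting the labels in one product set $\mathcal I\times\mathcal J$.

All factors are positive semi-definite. An instance is *well conditioned* if every factor has norm at most $2$ and $\|\mathbf K\|\le1$.

**Model III (learned output matrix).** With one input kernel, the problem of [1, Eqn. 9] is

$$\min_{C,\ L\succeq0,\ \operatorname{tr}L\le\tau}\ \frac1l\|KCL-Y\|_F^2+\lambda\operatorname{tr}(C^TKCL).$$

Take $l=n=N$ and $K\succ0$, and let $\Phi=K^{1/2}$ be given. Substitute $W=\Phi CL$. The penalty becomes $\lambda\operatorname{tr}(WL^\dagger W^T)$, whose minimum over admissible $L$ is $\lambda\|W\|_*^2/\tau$ [2]. With $\nu=l\lambda/\tau$, the fitted values are therefore $\Phi\hat W(Y)$, where

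$$\hat W(Y)=\arg\min_W\ \tfrac12\|\Phi W-Y\|_F^2+\tfrac\nu2\|W\|_*^2. \tag{1}$$

Here $\mathrm{df}$ is the trace of the Jacobian of $Y\mapsto\Phi\hat W(Y)$, as in Stein's unbiased risk estimate. An instance is *well conditioned* if $I\preceq K\preceq4I$.

A nonzero $W$ solves (1) exactly when

$$KW+\mu U=\Phi Y,\qquad \mu=\nu\|W\|_*,\qquad U\in\partial\|W\|_*. \tag{2}$$

In suitable orthonormal bases, $W=\operatorname{diag}(S,0)$ and $U=\operatorname{diag}(I,Z)$, with $S\succ0$, $Z$ symmetric and $\|Z\|\le1$. We call the instance *$\rho$-regular* if $W\ne0$ and each of

$$\|Y\|_F,\quad \nu,\quad 1/\nu,\quad \|S^{-1}\|,\quad 1/(1-\|Z\|)$$

is at most $\rho$. Proposition 4 shows that $\mathrm{df}$ exists at well-conditioned regular instances.

The **five tasks** are to compute $\mathrm{df}$ in Models I, II and III, and $\log\det V$ in Models I and II.

**Theorem 2.1 (Lower bound).** *There is an absolute constant $c$ such that the following holds for each of the five tasks. From a graph on $v$ vertices one can construct $O(\log v)$ well-conditioned instances of size $N=v\,2^{O(\sqrt{\log v})}$ whose values, each given to within $N^{-c}$, determine the number of 5-cliques. In Model III the instances are $N^c$-regular and $K$ is diagonal with entries in $\{1,4\}$.*

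*Construction and decoding take time $v^{2+o(1)}$, plus $O(\log v)$ products of $N\times N$ matrices in Model III.*

**Theorem 2.2 (Upper bounds).** *Fix $c$. Consider well-conditioned instances whose labels have norm at most $N^c$ and which, in Model III, are $N^c$-regular. The following bounds hold for additive error $N^{-c}$.*

*(A) The fitted values need $O(\log N)$ products and singular value decompositions (SVDs) of matrices of order at most $N$.*

*(B) Each of the five tasks takes time $\tilde O(N^5)$ using classical matrix multiplication.*

*(C) The four tasks of Models I and II take time $N^{\omega(1,1,3)+o(1)}$.*

We use two standard hypotheses about detecting a 5-clique in a graph on $v$ vertices, each asserted for every $\delta>0$.

- **(H1)** No combinatorial algorithm runs in time $O(v^{5-\delta})$ [3].
- **(H2)** No algorithm runs in time $O(v^{\omega(2,1,2)-\delta})$ [4]. The exponent $\omega(2,1,2)$ is attained in [5].

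As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. Our reductions do not use it. We have $\omega(2,1,2)\ge4$ trivially, and $\omega(1,1,3)<4.2$ by [6]. The two theorems thus give the following.

**Corollary 2.3.** *Consider the instances and accuracy of Theorem 2.2, with $c$ sufficiently large. Under (H1), each of the five tasks has combinatorial exponent exactly $5$. Under (H2), each has exponent at least $\omega(2,1,2)\ge4$, and the four fixed-kernel tasks have exponent between $4$ and $4.2$.*

The reductions pass through an intermediate problem.

**Rings.** A *ring* of length $k$ and dimension $M$ consists of $M\times M$ matrices $A_{i,a},B_{i,a}$ of norm at most one, for $1\le i\le k$ and $a\in\{0,1\}$. For $w\in\{0,1\}^k$ put

$$\phi(w)=\operatorname{tr}(A_{1,w_1}\cdots A_{k,w_k}),\qquad \psi(w)=\operatorname{tr}(B_{1,w_1}\cdots B_{k,w_k}).$$

Its value is

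$$\mathrm{val}=\operatorname{tr}\prod_{i=1}^k\big(A_{i,0}\otimes B_{i,0}+A_{i,1}\otimes B_{i,1}\big)=\sum_w\phi(w)\psi(w).$$

This is the overlap of two periodic matrix product states of bond dimension $M$. Its classical cost is $O(kM^5)$ [7].

**Theorem 2.4 (Equivalence).** *Let $\beta\ge2$. Consider the four well-conditioned fixed-kernel tasks, together with the evaluation of rings of dimension $N$ and length at most $c\log N$. If one of these five problems can be solved to within $N^{-c}$ in time $N^{\beta+o(1)}$ for every fixed $c$, then all five can.*

## 3 From Cliques to Positive Definite Kernels

The reduction has three steps. We write the clique count as a ring, embed the ring in one Taylor coefficient of a model selection criterion, and recover that coefficient.

**A. Counting cliques with a ring.** A ring keeps two registers, each just large enough to hold one vertex. The difficulty is to test adjacency between the registers, since neither has room for both vertices.

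**Proposition 1.** *From a graph on $v$ vertices with $Q$ five-cliques, one can construct in time $v^{2+o(1)}$ a ring with $M=v\,2^{O(\sqrt{\log v})}$, $k=O(\log M)$ and $\mathrm{val}=120\,Q/M^{10}$.*

*Proof.* Behrend's construction [8] gives a set $\mathcal B\subset\{1,\dots,m\}$ of size $v$, with $m=v\,2^{O(\sqrt{\log v})}$, in which $b+b'=2b''$ implies $b=b'=b''$. Let $M=2^s$ be the least power of two above $2m$. The implication then also holds modulo $M$. Identify the vertices with $\mathcal B\subset\mathbb Z_M$, and extend the adjacency matrix by zeros to an $M\times M$ matrix $\Gamma$.

Call an operator on $\mathbb R^M\otimes\mathbb R^M$ a *site* if it is a sum of at most two Kronecker products. Let $T_j$ be the shift $e_x\mapsto e_{x+j}$. Let $D_{i,a}$ project onto the coordinates whose $i$-th binary digit is $a$. The shear $\Lambda(e_x\otimes e_y)=e_{x+y}\otimes e_y$ and its inverse are products of $s$ sites:

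$$\Lambda^{\pm1}=\prod_{i=0}^{s-1}\big(I\otimes D_{i,0}+T_{\pm2^i}\otimes D_{i,1}\big).$$

The same holds with the registers exchanged. The swap of the registers is a product of $3s+1$ sites, through

$$(x,y)\to(x+y,y)\to(x+y,-x)\to(y,-x)\to(y,x).$$

Let $\Pi$ project onto the coordinates in $\mathcal B$. Let $\Upsilon$ send $e_{2b}$ to $e_b$ for $b\in\mathcal B$, and all other basis vectors to zero. Store the graph in the zero-one matrix $\tilde\Gamma$ defined by

$$\tilde\Gamma e_u=\sum_{b\in\mathcal B}\Gamma_{b,u-b}\,e_{u+b},$$

and put

$$\mathcal E=(\Upsilon\otimes I)\,\Lambda^{-1}(\tilde\Gamma\otimes I)\,\Lambda\,(\Pi\otimes I).$$

For $x\in\mathcal B$, the factors to the right of $\Upsilon\otimes I$ send $e_x\otimes e_y$ to

$$\sum_{b\in\mathcal B}\Gamma_{b,x+y-b}\ e_{x+b}\otimes e_y.$$

A term survives $\Upsilon$ only if $x+b\in2\mathcal B$, which forces $b=x$. Hence $\mathcal E(e_x\otimes e_y)=\Gamma_{xy}\,e_x\otimes e_y$. For $x\notin\mathcal B$, both sides are zero.

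Now let $\Theta=\mathrm{swap}\cdot(\Gamma\otimes I)\,\mathcal E$. Then $\Theta(e_x\otimes e_y)=\sum_z\Gamma_{xy}\Gamma_{xz}\,e_y\otimes e_z$, so

$$\operatorname{tr}\Theta^5=\sum_{x_1,\dots,x_5}\ \prod_{i\in\mathbb Z_5}\Gamma_{x_ix_{i+1}}\Gamma_{x_ix_{i+2}}=120\,Q.$$

Indeed, the product tests all ten pairs, and $\Gamma$ has zero diagonal.

The operator $\Theta^5$ is a product of $O(s)$ sites. All matrices in these sites have norm at most one, except five copies each of $\Gamma$ and $\tilde\Gamma$, which have norm at most $M$. Divide these ten matrices by $M$. ∎

**B. Embedding a ring in positive definite matrices.** Kernel matrices are symmetric and do not change from site to site. We will record the site in a cyclic counter. Symmetry lets the counter run backwards, and the two registers have separate counters, so we first add a marker that aligns them.

A site *forces* the letter $a$ if $A_{i,a}=B_{i,a}=I$ and its other two matrices vanish. Prefix the ring by seven sites forcing $1110110$. After each original site, insert a site forcing $0$. The value is unchanged, and $\phi,\psi$ now vanish outside the words

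$$1110110\,w_1\,0\,w_2\,0\cdots.$$

From now on, $k$ denotes the new length.

Read cyclically, such a word has exactly one maximal run of three ones and exactly one of two ones. A rotation or reflection taking one such word to another must preserve both runs, so it is the identity. Summing over the $2k$ elements $g,h$ of the dihedral group, we obtain

$$\sum_w\Big(\sum_g\phi(gw)\Big)\Big(\sum_h\psi(hw)\Big)=2k\cdot\mathrm{val}. \tag{3}$$

Choose signs $\sigma,\sigma'\in\{\pm1\}$. Let $F_a$ be the $k\times k$ block matrix with block $(i,i+1)$ equal to $A_{i,a}$ for $i<k$, block $(k,1)$ equal to $\sigma A_{k,a}$, and all other blocks zero. Define $G_a$ likewise from the $B_{i,a}$ and $\sigma'$. These matrices have norm at most one. For a quantity $q$ depending on the signs, write

$$[q]=\frac14\sum_{\sigma,\sigma'}\sigma\sigma'\,q.$$

We use two constructions of an operator $\mathbf U=X_0\otimes X_0'+X_1\otimes X_1'$.

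*Direct construction.* Put

$$X_a=I+\tfrac14(F_a+F_a^T),\qquad X'_a=I+\tfrac14(G_a+G_a^T).$$

These matrices are symmetric, with spectra in $[\frac12,\frac32]$.

*Masked construction.* Let $r$ be an invertible $2\times2$ matrix with entries in $[0,1]$, such that each row of $r^{-1}$ has absolute sum at most $16$. Put $\tilde G_b=\frac1{16}\sum_a(r^{-1})_{ba}G_a$, so that $\|\tilde G_b\|\le1$. Define

$$F=\begin{pmatrix}F_0&F_0\\F_1&F_1\end{pmatrix},\qquad G=\begin{pmatrix}\tilde G_0&\tilde G_0\\\tilde G_1&\tilde G_1\end{pmatrix},$$

$$E=I+\tfrac18(F+F^T),\qquad H=I+\tfrac18(G+G^T).$$

Since $\|F\|,\|G\|\le2$, the spectra of $E$ and $H$ lie in $[\frac12,\frac32]$. Let $P_0,P_1$ project onto the two halves, and set

$$R=\sum_{a,b}r_{ab}\,P_a\otimes P_b,\qquad \mathbf U=R\,(E\otimes H).$$

This has the required form, with $X_a=P_aE$ and $X'_a=\sum_br_{ab}P_bH$.

In both constructions, the factors have order $d\le2kM$, and $\|\mathbf U\|\le5$.

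**Proposition 2.** *We have $[\operatorname{tr}\mathbf U^j]=0$ for $j<k$, and $[\operatorname{tr}\mathbf U^k]=2k\,\theta^k\,\mathrm{val}$. Here $\theta=1/16$ in the direct construction and $\theta=1/1024$ in the masked one.*

*Proof.* Expand

$$\operatorname{tr}\mathbf U^j=\sum_{w\in\{0,1\}^j}\operatorname{tr}(X_{w_1}\cdots X_{w_j})\,\operatorname{tr}(X'_{w_1}\cdots X'_{w_j}).$$

The first trace depends only on $\sigma$, and the second only on $\sigma'$. Thus $[\cdot]$ replaces each by its odd part in the corresponding sign.

Each trace is a sum over closed walks of length $j$ on $\mathbb Z_k$, with steps $0,\pm1$. A walk contributes to the odd part only if it crosses the edge $\{k,1\}$ an odd number of times. Its winding number is then odd. This is impossible for $j<k$. For $j=k$, it forces all steps to be $+1$ or all to be $-1$.

At $\sigma=1$, summing over the starting point of the walk gives

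$$\operatorname{tr}(F_{w_1}\cdots F_{w_k})+\operatorname{tr}(F_{w_k}\cdots F_{w_1})=\sum_g\phi(gw).$$

In the direct construction, the two odd parts are therefore $4^{-k}\sum_g\phi(gw)$ and $4^{-k}\sum_h\psi(hw)$.

In the masked construction, use

$$\operatorname{tr}(P_{w_1}F\cdots P_{w_k}F)=\operatorname{tr}(F_{w_1}\cdots F_{w_k}).$$

Replacing $F$ by $F^T$ on the left reverses the word on the right. The first odd part is thus $8^{-k}\sum_g\phi(gw)$. The same identity for $G$, with $\sum_br_{ab}\tilde G_b=G_a/16$, shows that the second is $128^{-k}\sum_h\psi(hw)$.

In both cases, (3) completes the proof. ∎

**C. Recovering the coefficient.** Taking the expansion parameter polynomially small would require $O(\log^2M)$ bits of accuracy. Extrapolation from a fixed interval needs only $O(\log M)$.

**Proposition 3.** *Let $f(z)$ be $\log(1+z)$ or $1/(1+z)$. Suppose $k\le c_0\log M$. There is a constant $c_1$, depending only on $c_0$, and there are $O(\log M)$ rational points $t\in[\frac1{256},\frac1{128}]$, such that the values $[\operatorname{tr}f(t\mathbf U)]$, each given to within $M^{-c_1}$, determine $\mathrm{val}$ to within $M^{-c_0}$ in polylogarithmic time.*

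*Proof.* The Taylor coefficients of $f$ satisfy $|f_j|\le1$ and $|f_k|\ge1/k$. By Proposition 2,

$$u(t):=t^{-k}[\operatorname{tr}f(t\mathbf U)]=\sum_{j\ge0}u_jt^j,$$

where $u_0=2kf_k\theta^k\,\mathrm{val}$ and $|u_j|\le d^2\,5^{k+j}$.

For an integer $J\ge1$, take the nodes $t_i=(J+i)/(256J)$, for $0\le i\le J$. The Lagrange weights for evaluation at zero are $\xi_i=\prod_{j\ne i}\frac{J+j}{j-i}$. They satisfy

$$\sum_i|\xi_i|\le(2J)^J\sum_i\frac1{i!\,(J-i)!}=\frac{(4J)^J}{J!}\le11^J.$$

At every node, the terms of $u$ of degree above $J$ sum to at most $d^2\,5^k\,25^{-J}$ in absolute value. If the given values have error at most $\epsilon$, extrapolation recovers $u_0$ to within

$$11^J\big(d^2\,5^k\,25^{-J}+256^k\epsilon\big).$$

Dividing by $2kf_k\theta^k$ enlarges the error by at most $1024^k$. Since $k=O(\log M)$ and $d\le2kM$, we can choose first $J=O(\log M)$ and then $\epsilon=M^{-O(1)}$ to make the total at most $M^{-c_0}$. ∎

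**Proof of Theorem 2.1 for Models I and II.** Apply the constructions to the ring of Proposition 1, for all four choices of signs and all nodes $t$.

For Model I, use the direct construction with $K_a=tX_a$ and $L_a=X'_a$. Then $\mathbf K=t\mathbf U$.

For Model II, use the masked construction with

$$r=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad K=tE,\qquad L=H.$$

Here $R=I-P_0\otimes P_0$ is the coordinate projection that deletes one rectangular block. The compression $\mathbf K$ of $K\otimes L$ to its range has the same nonzero eigenvalues as $t\mathbf U$.

Both instances are well conditioned, and in both

$$\log\det V=\operatorname{tr}\log(I+t\mathbf U),\qquad \mathrm{df}=d^2-\operatorname{tr}(I+t\mathbf U)^{-1}.$$

The constant $d^2$ cancels under $[\cdot]$. Proposition 3, with $c_0$ sufficiently large, gives $\mathrm{val}$ to within $M^{-10}$. Rounding $M^{10}\mathrm{val}/120$ gives $Q$. All matrices can be written down in time $v^{2+o(1)}$. ∎

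## 4 Learning the Output Matrix

Model III has only one Kronecker product and no missing labels. Its Jacobian nevertheless contains the operator $\mathbf U$, through the dependence of the learned output matrix on the data.

Fix a regular instance, and use bases in which $W=\operatorname{diag}(S,0)$ and $U=\operatorname{diag}(I,Z)$. Let $\mathcal T=\{X:X_{22}=0\}$, with orthogonal projection $\Pi_{\mathcal T}$. Define operators on $\mathcal T$ by $\mathcal KX=\Pi_{\mathcal T}(KX)$ and

$$\begin{aligned}
(\mathcal HX)_{11}&=\mu\,\Omega(X_{11})+\nu\operatorname{tr}(X_{11})\,I,\\
(\mathcal HX)_{12}&=\mu S^{-1}(X_{12}-X_{21}^TZ),\\
(\mathcal HX)_{21}^T&=\mu S^{-1}(X_{21}^T-X_{12}Z).
\end{aligned}$$

Here $\Omega(X_{11})$ is the solution of $S\Omega+\Omega S=X_{11}-X_{11}^T$.

The operator $\mathcal H$ is symmetric and positive semi-definite. Indeed, $\Omega$ is twice the projection onto skew matrices followed by a positive operator commuting with that projection. On the pair $(X_{12},X_{21}^T)$, the operator is

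$$\mu\begin{pmatrix}S^{-1}\otimes I&-S^{-1}\otimes Z\\-S^{-1}\otimes Z&S^{-1}\otimes I\end{pmatrix}\succeq0.$$

The next formula is of the type derived in [9] for partly smooth penalties. We prove it directly, with the remainder bound that we need.

**Proposition 4.** *At a well-conditioned $\rho$-regular instance, there is an absolute constant $c_2$ such that, whenever $\|\Delta\|_F\le(2N\rho)^{-c_2}$,*

$$\big\|\hat W(Y+\Delta)-\hat W(Y)-(\mathcal K+\mathcal H)^{-1}\Pi_{\mathcal T}(\Phi\Delta)\big\|_F\le(2N\rho)^{c_2}\|\Delta\|_F^2.$$

*In particular, $\mathrm{df}=\operatorname{tr}\big((\mathcal K+\mathcal H)^{-1}\mathcal K\big)$.*

*Proof.* Denote the increments of $W,U,\mu$ by $\dot W,\dot U,\dot\mu$. Monotonicity of the subdifferential gives $\|\Phi\dot W\|_F\le\|\Delta\|_F$. Hence $\|\dot W\|_F\le\|\Delta\|_F$ and $|\dot\mu|\le\nu\sqrt N\|\Delta\|_F$. Since $\mu\ge\rho^{-2}$, equation (2) gives $\|\dot U\|_F\le(2N\rho)^{O(1)}\|\Delta\|_F$ for $\Delta$ in the stated range.

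Write $\approx$ for equality up to $(2N\rho)^{O(1)}\|\Delta\|_F^2$. Every pair with $U\in\partial\|W\|_*$ satisfies

$$UU^TW=W,\qquad U^TW\text{ and }WU^T\text{ are symmetric},\qquad\langle U,W\rangle=\|W\|_*.$$

We subtract these identities at $Y$ from those at $Y+\Delta$ and drop products of increments. We will only invert $S$, $I-Z^2$ and $X\mapsto SX+XS$. Each inverse has norm at most $\rho$.

The two diagonal blocks of the first identity give

$$\dot W_{22}\approx0,\qquad\dot U_{11}+\dot U_{11}^T\approx0.$$

Symmetry of $U^TW$ then gives

$$\dot W_{11}-\dot W_{11}^T\approx S\dot U_{11}+\dot U_{11}S,\qquad \dot W_{12}\approx\dot W_{21}^TZ+S\dot U_{12}.$$

Symmetry of $WU^T$ gives

$$\dot W_{21}^T\approx\dot W_{12}Z+S\dot U_{21}^T.$$

Finally, $\mu=\nu\langle U,W\rangle$ gives $\dot\mu\approx\nu\operatorname{tr}\dot W_{11}$. Together these say that

$$\Pi_{\mathcal T}(\mu\dot U+\dot\mu U)\approx\mathcal H\,\Pi_{\mathcal T}\dot W.$$

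Linearizing (2) and projecting onto $\mathcal T$ now yields

$$(\mathcal K+\mathcal H)\,\Pi_{\mathcal T}\dot W\approx\Pi_{\mathcal T}(\Phi\Delta).$$

Since $\mathcal K+\mathcal H\succeq I$ and $\dot W_{22}\approx0$, the estimate follows. Cyclicity of the trace gives the formula for $\mathrm{df}$. ∎

When $K$ is a multiple of the identity, $S$ and $Z$ can be taken diagonal, and the formula can be evaluated from one SVD. Two distinct eigenvalues already suffice for hardness.

**Proof of Theorem 2.1 for Model III.** Put $\kappa_0=1$ and $\kappa_1=4$. Use the masked construction with $r_{ab}=2/(\kappa_a+\kappa_b)$, that is,

$$r=\begin{pmatrix}1&2/5\\2/5&1/4\end{pmatrix},\qquad r^{-1}=\frac{100}9\begin{pmatrix}1/4&-2/5\\-2/5&1\end{pmatrix}.$$

The rows of $r^{-1}$ have absolute sum below $16$.

Let $\delta=M^{-O(1)}\le1/4$ be a small power of two, to be fixed below. Since $\|I-E\|\le\frac12$, a rounded Neumann series gives a symmetric $S\succ0$ with $\|S^{-1}-E\|\le\delta$. This takes $O(\log M)$ matrix products, and $S$ depends only on the sign $\sigma$.

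For each node $t$, define an instance of size $N=2d$ by

$$K'=P_0+4P_1,\qquad K=\operatorname{diag}(K',K'),\qquad \mu=1/\delta,\qquad \nu=\mu/\operatorname{tr}S,$$

$$Z=I-\delta tH,\qquad W=\operatorname{diag}(S,0),\qquad U=\operatorname{diag}(I,Z),\qquad Y=\Phi W+\mu\Phi^{-1}U.$$

We have $0\preceq Z\preceq(1-\delta/512)I$. Thus (2) holds, $W=\hat W(Y)$, and the instance is $N^{O(1)}$-regular.

Because $K$ is block diagonal, both $\mathcal K$ and $\mathcal H$ preserve the splitting of $\mathcal T$ into the $(1,1)$ block and the off-diagonal blocks. The contribution of the $(1,1)$ block to $\mathrm{df}$ depends only on $K',S,\mu,\nu$. It is independent of $\sigma'$, so it vanishes under $[\cdot]$.

On the off-diagonal blocks, use the orthonormal coordinates $X_\pm=(X_{12}\pm X_{21}^T)/\sqrt2$. In these coordinates,

$$\mathcal H=\operatorname{diag}\big(t\,S^{-1}\otimes H,\ \ \mu\,S^{-1}\otimes(I+Z)\big).$$

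The second block is at least $I/(4\delta)$. Moreover $I\preceq\mathcal K\preceq4I$, and

$$\mathcal K_{++}=\tfrac12(K'\otimes I+I\otimes K')=R^{-1}.$$

The block inverse formula and $\|S^{-1}-E\|\le\delta$ give, in operator norm,

$$(\mathcal K+\mathcal H)^{-1}=\operatorname{diag}\big((R^{-1}+tE\otimes H)^{-1},\ 0\big)+O(\delta).$$

Since $(R^{-1}+tE\otimes H)^{-1}R^{-1}=(I+t\mathbf U)^{-1}$, Proposition 4 yields

$$[\mathrm{df}]=[\operatorname{tr}(I+t\mathbf U)^{-1}]+O(\delta d^2).$$

Choose $\delta$ so that the last term is at most half the tolerance of Proposition 3. Then choose $c$ large enough to cover the remaining tolerance and the regularity parameter. The count $Q$ is recovered as before. ∎

## 5 Algorithms and Other Criteria

**Proof of Theorem 2.2.** In Models I and II, put $\mathbf X=(I-2\mathbf K)/3$. Then $\|\mathbf X\|\le1/3$ and $V=\frac32(I-\mathbf X)$. If $D$ is the number of observed labels,

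$$V^{-1}=\frac23\sum_{j\ge0}\mathbf X^j,\qquad\log\det V=D\log\frac32-\sum_{j\ge1}\frac{\operatorname{tr}\mathbf X^j}j. \tag{4}$$

Taking $O(\log N)$ terms gives the required accuracy. Multiplying a vector by $\mathbf X$ uses $O(1)$ matrix products and a coordinate mask, which proves (A) for these models.

Multiplying a $D\times D$ matrix by $\mathbf X$ uses $O(1)$ products of shape at most $N\times N$ by $N\times N^3$, and $O(N^4)$ further operations. This proves (B) and (C) for these models. Each step is a contraction, so $O(\log N)$-bit arithmetic suffices.

In Model III, use proximal gradient descent on (1) with step $1/4$. It contracts distances by $3/4$. Its proximal map soft-thresholds the singular values $s_i$ at the level $\zeta$ determined by

$$\zeta=\frac\nu4\sum_i(s_i-\zeta)_+.$$

This takes one SVD. The map is nonexpansive, so a backward stable SVD suffices, and (A) follows.

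By Proposition 4, a finite difference with step $N^{-O(1)}$ gives any diagonal entry of the Jacobian to the required accuracy. Summing the $N^2$ entries takes $N^2+1$ fits, which proves (B). ∎

**Proof of Theorem 2.4.** Steps B and C of Section 3 reduce any ring of logarithmic length to each fixed-kernel task, with size $O(N\log N)$ and overhead $\tilde O(N^2)$.

Conversely, (4) reduces each task to computing $\operatorname{tr}\mathbf K^j$ for $j=O(\log N)$. In Model I this is the value of a ring, multiplied by $4^j$. In Model II, let $P$ and $P'$ project onto $\mathcal I$ and $\mathcal J$. Then

$$\operatorname{tr}\mathbf K^j=\operatorname{tr}\big(PK\otimes(I-P')L+(I-P)K\otimes L\big)^j,$$

which has the same form. We pad with zeros if $l\ne n$. The scaling factors are polynomial in $N$. ∎

**Other criteria.** After increasing $c$, the lower bounds of Corollary 2.3 extend to the following problems.

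- *Stein's risk estimate, in all three models.* With unit noise variance it equals $\|y-\hat y\|^2+2\,\mathrm{df}$ minus the number of labels. The first term costs one fit.
- *Posterior variances at all observed labels, in Models I and II.* They form the diagonal of $I-V^{-1}$, so their sum is $\mathrm{df}$.
- *All leave-one-label-out residuals, in Models I and II.* They equal $(V^{-1}y)_i/(V^{-1})_{ii}$. Taking $y=V\mathbf 1$ reveals the diagonal of $V^{-1}$.
- *Choosing the larger of two evidences, in Models I and II,* when the log evidences differ by at least $N^{-c}$. Take $y=0$ and compare with the model $\mathbf K=sI$, whose log-determinant is $D\log(1+s)$. Bisection over $s\in[0,1]$ recovers $\log\det V$.

## 6 Related Work and Conclusion

Output kernel learning was developed in [10] and combined with input kernel learning in [1]. Its connection to the trace norm comes from [2]. Closed forms for the degrees of freedom are known for singular value thresholding with an identity design [11] and for reduced-rank regression [12]. The formulas of [9] cover general designs, but involve the trace of an inverse of order up to $ln$. Our theorem gives a conditional lower bound on any method for evaluating this quantity accurately in Model III.

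Sums of separable kernels are surveyed in [13]. Exact cubic inference is available when the whole covariance, including noise, is a sum of two Kronecker products [14]. Model I has one more term. For missing labels, recent work [15] retains fast matrix-vector products and uses iterative methods.

The closest lower bound we know is due to Musco et al. [16]. They reduce triangle detection to accurate evaluation of log-determinants and other spectral sums of general matrices. Applied to a factor of order $N$, this gives no exponent above three. It does not apply directly to the full Gram matrix, which has order $N^2$ but only $O(N^2)$ free parameters. Backurs, Indyk and Schmidt [17] prove conditional quadratic lower bounds for fitting scalar kernel methods. Our instances are hard even though fitting them is fast.

Several ingredients have earlier sources. Encoding a clique as a closed walk through overlapping tuples follows Lincoln, Vassilevska Williams and Williams [18]. Using progression-free sets to isolate products inside a matrix multiplication is the idea behind [19, 20]. The counter is a cyclic form of the Feynman–Kitaev clock [21]. The fifth-power cost of periodic matrix product states appears in [7], and Proposition 1 shows that this exponent is optimal for combinatorial algorithms under (H1).

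Our results do not exclude fast estimates at modest accuracy, such as Hutchinson's [22]. They show that an algorithm with time $N^\beta\epsilon^{-\gamma}$ for additive error $\epsilon$ would count 5-cliques with exponent at most $\max(3,\beta+c\gamma)$. Two questions remain: whether constant additive error is already hard, and where the fixed-kernel exponent lies between $\omega(2,1,2)$ and $\omega(1,1,3)$ under (H2).
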